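# Closed geodesics and the solvability of the reflected BSDE system for the finite horizon zero-sum optimal switching game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the doubly reflected BSDE system of the zero-sum switching game can have no square-integrable solution, even for bounded smooth data satisfying the usual consistency and non-free loop conditions. We then locate the obstruction under these conditions, for continuous non-negative costs and drivers independent of the unknowns. All games in which one player's costs stay close enough to a given constant cost matrix have a solvable system if and only if that matrix has no closed geodesic. The system is also always solvable if one player has two modes, or has all switching costs in $[1,2]$. Both thresholds are sharp.

**MSC2010 Classification:** 91A15, 91A55, 60H10, 93E20, 60G40.

**JEL Classification:** C61, C72, C73.

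**Key words:** optimal switching games, reflected backward stochastic differential equations, interconnected barriers, Mokobodzki's condition, non-existence.

## 1 The system of the zero-sum switching game

In an optimal switching problem an agent moves among finitely many modes and pays for each move. For a single agent, the values of the modes solve a system of backward stochastic differential equations (BSDEs) reflected at interconnected barriers. For non-negative costs without free cycles, this system has a square-integrable solution with no regularity of the costs beyond continuity [1].

In the zero-sum game, player 1 chooses $i\in\Gamma^1=\{1,\dots,m_1\}$ and player 2 chooses $j\in\Gamma^2=\{1,\dots,m_2\}$. For $(i,j)\in\Gamma=\Gamma^1\times\Gamma^2$ and $t\in[0,T]$, the corresponding system is

$$
\begin{aligned}
&(i)&& Y^{i,j}_t=h^{i,j}+\int_t^T f^{i,j}_s\,ds+K^{i,j}_T-K^{i,j}_t-\int_t^T Z^{i,j}_s\,dB_s;\\
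&(ii)&& L^{i,j}_t(Y_t)\le Y^{i,j}_t\le U^{i,j}_t(Y_t);\\
&(iii)&& \int_0^T\big(Y^{i,j}_s-L^{i,j}_s(Y_s)\big)dK^{i,j,+}_s=\int_0^T\big(U^{i,j}_s(Y_s)-Y^{i,j}_s\big)dK^{i,j,-}_s=0.
\end{aligned}\tag{1.1}
$$

Here $f$ and $h$ are the rewards, and $K^{i,j}=K^{i,j,+}-K^{i,j,-}$ is the Jordan decomposition. The players' switching costs $\hat g$ and $\check g$ define the barriers

$$
L^{i,j}_t(y)=\max_{k\ne i}\{y^{k,j}-\hat g^{i,k}_t\},\qquad U^{i,j}_t(y)=\min_{\ell\ne j}\{y^{i,\ell}+\check g^{j,\ell}_t\}.
$$

The verification theorem of Hamadène, Martyr and Moriarty [2] takes the existence of a square-integrable solution of (1.1) as its hypothesis. Hu and Tang [3] proved existence for constant costs and bounded drivers. Djehiche, Hamadène, Morlais and Zhao [4] proved it in the diffusion framework when one player's costs are $C^{1,2}$ with derivatives of polynomial growth, and asked about the non-Markovian case. Both papers allow the drivers to depend on the unknowns. Following [2], we do not.

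It is natural to suspect that the smoothness of the costs is only a technical requirement. It is unnecessary for one agent, and a Mokobodzki-type condition for (1.1) holds automatically [2, Remark 3.2]. On the other hand, Djehiche, Hamadène and Morlais [5] suggested that barriers of this form call for a new kind of condition. In a related cyclic model, Hamadène and Mu [6] obtain solutions that are only pathwise integrable, and note that square integrability is hard to check.

The objective of this paper is to determine how far the existence hypothesis of [2] can be removed. We do not use the conclusions of the verification theorem. Under the standing assumptions of [2], recalled below as Assumption 1, we prove the following.

- The hypothesis cannot be removed once both players have three modes. There are bounded smooth data for which (1.1) forces $K$ to have infinite expected variation.
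- A closed geodesic of a constant cost matrix is a circuit of modes along which two consecutive switches always cost the same as the direct one. Unsolvable data exist with player 1's costs arbitrarily close to the matrix exactly when it has a closed geodesic.
- The hypothesis can be removed if one player has two modes, or has all costs in $[1,2]$. Neither threshold can be raised.
- In the diffusion framework with at least three modes each, no modulus of continuity in time weaker than Lipschitz guarantees a solution.

For a scalar equation, oscillating barriers are known to produce reflection terms of infinite variation [7, 8]. There the barriers can be chosen freely. In (1.1) they are generated by the solution, and each cost is shared by all the modes of the opponent, so an oscillation has to sustain itself. We obtain one from a pursuit game in which a small dip in the costs travels around a closed geodesic.

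Our existence proof uses one-sided penalisation, Tanaka's formula and the triangle inequality, as in [3, 4]. Its new ingredient is an estimate which does not require the costs to be semimartingales. The uniqueness argument adapts the loop argument for viscosity solutions [5, 9].

Section 2 fixes the setting. Section 3 states and proves the results, and ends with the diffusion framework.

## 2 Setting and notation

Let $\mathbb F=(\mathcal F_t)_{0\le t\le T}$ be the completed filtration of a $d$-dimensional Brownian motion $B$. We assume $m_1,m_2\ge2$ and put $m=m_1m_2$.

- For an array $y$, $|y|=\max|y^{i,j}|$. For a process $X$, $X^*=\sup_t|X_t|$. The norm of $L^2(\mathbb P)$ is $\|\cdot\|_2$.
- $\operatorname{Var}K$ is the total variation of $K$ on $[0,T]$, summed over its components.
- $\mathcal H^2$ consists of the progressive processes $X$ with $\mathbb E\int_0^T|X_t|^2dt<\infty$.
- $\mathcal S^2_c$ consists of the continuous adapted processes with $X^*\in L^2$.
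- A continuous semimartingale is written $X=X_0+M(X)+A(X)$, where $M(X)$ is a local martingale and $A(X)$ has finite variation. It belongs to $\mathcal W^2_c$ if $\|X\|_{\mathcal W}:=\|X^*\|_2+\|\operatorname{Var}A(X)\|_2<\infty$.

The same symbols are used for arrays of processes. An inequality between random measures *on* a set refers to their restrictions to that set.

### 2.1 Rewards, costs and solutions

The *data* are $f^{i,j}\in\mathcal H^2$, $h^{i,j}\in L^2(\mathcal F_T)$ and $\hat g^{i,k},\check g^{j,\ell}\in\mathcal S^2_c$, with $\hat g^{i,i}=\check g^{j,j}=0$. We set
$$\xi=|h|+\int_0^T|f_t|\,dt.$$

**Definition 1.** A *local solution* is a triple $(Y,Z,K)$ satisfying (1.1), where $Y\in\mathcal S^2_c$, $Z$ is progressive with $\int_0^T|Z_t|^2dt<\infty$ a.s., and $K$ is continuous, adapted and of finite variation with $K_0=0$. It is a *solution* if moreover $Z\in\mathcal H^2$ and $\operatorname{Var}K\in L^2$.

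The latter notion is that of [2, Definition 10].

### 2.2 Circuits and closed geodesics

An *arc* is an ordered pair of distinct modes. Given a matrix $c$ and arcs $(i,k)$ and $(k,k')$, the *defect* of the triple $(i,k,k')$ is
$$c^{i,k}+c^{k,k'}-c^{i,k'}.$$
A *cost matrix* is a non-negative constant matrix with zero diagonal and non-negative defects.

**Definition 2.** A *circuit* is a periodic sequence of modes $(i_q)_{q\in\mathbb Z}$ in which any three consecutive terms are distinct. It is a *closed geodesic* of the cost matrix $c$ if all the triples $(i_{q-1},i_q,i_{q+1})$ have defect zero. When there are at least three modes, we put
$$
\theta(c)=\min_{\text{circuits}}\ \max_q\ \big(c^{i_{q-1},i_q}+c^{i_q,i_{q+1}}-c^{i_{q-1},i_{q+1}}\big).
$$

Thus $\theta(c)=0$ exactly when $c$ has a closed geodesic. The matrix $c^{i,k}=|i-k|$ has none, since a circuit must turn back at its largest mode. For a player who runs two on/off machines with additive costs, $00\to01\to11\to10\to00$ is a closed geodesic.

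We shall also use the cost matrix $c_\star$, defined on any set of at least three modes by
$$
c_\star^{1,2}=c_\star^{2,3}=c_\star^{3,1}=1,\qquad c_\star^{i,k}=2\ \text{ on all other arcs}.\tag{2.1}
$$
It has the closed geodesic $1\to2\to3\to1$.

### 2.3 Assumptions

A *loop* is a cyclic sequence of at least two distinct elements of $\Gamma$ in which each step changes exactly one coordinate. Its *cost* is the sum of $\check g$ over the steps of player 2, minus the sum of $\hat g$ over the steps of player 1.

**Assumption 1.** Almost surely, the following hold for all $t\in[0,T]$.

1. *Non-negativity:* $\hat g_t\ge0$ and $\check g_t\ge0$.
2. *Consistency:* all defects of $\hat g_t$ and $\check g_t$ are strictly positive, and $L_T(h)\le h\le U_T(h)$.
3. *Non-free loop property:* no loop has cost zero at time $t$.

This is Assumption 1 of [2], with the exceptional null set taken independent of $t$. Proposition 3.8 treats the weaker reading.

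**Definition 3.** Let $c$ be a cost matrix on $\Gamma^1$. Its *solvability radius* $r(c)$ is the supremum of the $\varepsilon\ge0$ such that (1.1) has a solution for every $m_2$ and for all data satisfying Assumption 1 and $(\hat g-c)^*\le\varepsilon$ a.s.

## 3 A solvability criterion for the system

The substitution $\tilde Y^{j,i}=-Y^{i,j}$ exchanges the players, so every statement about player 1 has a counterpart for player 2.

**Theorem 3.1.** *All data below are required to satisfy Assumption 1.*

*(i) Solvability radius. Let $m_1\ge3$. There is a constant $C$, depending only on $m_1$, such that every cost matrix $c$ on $\Gamma^1$ satisfies*
$$\tfrac13\,\theta(c)\le r(c)\le C\,\theta(c).$$
*In particular, $r(c)=0$ if and only if $c$ has a closed geodesic. The constant $\frac13$ is optimal.*

*(ii) Number of modes. For given $m_1$ and $m_2$, system (1.1) has a solution for all data if and only if $\min(m_1,m_2)=2$.*

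*(iii) Range of the costs. Let $m_1,m_2\ge3$ and $\mu\ge1$. System (1.1) has a solution for all data with $1\le\hat g^{i,k}\le\mu$, $i\neq k$, if and only if $\mu\le2$. For $\mu>2$ it can fail with both players' costs in $[1,\mu]$.*

This follows from the next two theorems. The first is the counterexample.

**Theorem 3.2.** *Let $c$ be a cost matrix on $\Gamma^1\cup\Gamma^2$ with a closed geodesic contained in $\Gamma^1\cap\Gamma^2$. Let $\varepsilon>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be non-decreasing and unbounded. There are data satisfying Assumption 1 with the following properties.*

*(i) They are $C^\infty$ functions of $(t,x)$ evaluated at $x=B^1_t$. These functions and their $x$-derivatives of each order are bounded.*

*(ii) Both $\hat g$ and $\check g$ lie entrywise between $c$ and $c+\varepsilon$. Their defects and all loop costs are non-zero constants.*

*(iii) There is exactly one local solution. Its components $Y$ and $Z$ are bounded, but $\mathbb E\,\Phi(\operatorname{Var}K)=\infty$.*

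*In particular, for $\Phi(x)=x$, system (1.1) has no solution.*

For the second, suppose that each arc of $\Gamma^1$ is given a process $w^{i,k}\in\mathcal W^2_c$ with $0\le w^{i,k}\le\hat g^{i,k}$. Call a triple $(i,k,k')$ *critical* if, with positive probability,
$$
w^{i,k}_t+\hat g^{k,k'}_t<\hat g^{i,k'}_t\quad\text{for some }t.\tag{3.1}
$$
A triple $(i,k,i)$ is never critical.

**Theorem 3.3.** *Suppose that Assumption 1 holds and that $w$ can be chosen so that no circuit has all its consecutive triples critical. Then (1.1) has a unique solution. For a constant $C$ depending only on $m$,*
$$
\|Y^*\|_2+\|Z\|_{\mathcal H^2}+\|\operatorname{Var}K\|_2\le C\Big(\|\xi\|_2+\max_{i\ne k}\|w^{i,k}\|_{\mathcal W}\Big).\tag{3.2}
$$

**Remark 3.4.** No triple is critical in the following cases:

- (a) $m_1=2$, with $w=0$. The bound (3.2) is then independent of both players' costs.
- (b) $1\le\hat g^{i,k}\le2$ on all arcs, with $w=1$.
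- (c) $\hat g\in\mathcal W^2_c$, with $w=\hat g$.

Having no critical triple means that
$$\max_{k'\ne k}\big(\hat g^{i,k'}-\hat g^{k,k'}\big)\le w^{i,k}\le\hat g^{i,k}.$$
This is a Mokobodzki condition on the costs of one player. The condition of [2, Remark 3.2], which asks for an element of $\mathcal W^2_c$ satisfying (1.1)(ii), is not sufficient for solvability by Theorem 3.2.

### 3.1 Comparison of drifts and uniqueness

We begin with standard facts. Part (iv) is a form of the energy inequality [10, Chapter VI].

**Lemma 3.5.** *All semimartingales below are continuous.*

*(i) If $X\ge X'$ are semimartingales, then $dA(X)\ge dA(X')$ on $\{X=X'\}$.*

*(ii) Let $D$ be the maximum of finitely many semimartingales $D^a$ with square-integrable suprema on a stochastic interval $[\sigma,\tau]$. Suppose that the interval is covered by progressive sets $E^a\subset\{D=D^a\}$ on which $dA(D^a)\ge0$. If $D_\tau\le0$, then $D\le0$ on $[\sigma,\tau]$.*

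*(iii) $\mathcal W^2_c$ is closed under finite maxima.*

*(iv) Let $X\in\mathcal W^2_c$, and let $R\in\mathcal S^2_c$ be non-decreasing with $R_0=0$. If $H=A(X)+R$ is non-decreasing, then $\|H_T\|_2\le4\|X^*\|_2+2\|R_T\|_2$.*

*Proof.* For $N=X-X'$, Tanaka's formula reads
$$N^+=N_0^++\int\mathbf 1_{\{N>0\}}dN+\tfrac12\mathcal L,$$
with $\mathcal L$ non-decreasing. If $N\ge0$, comparing finite variation parts gives $\mathbf 1_{\{N=0\}}dA(N)=\frac12d\mathcal L$, which is (i). If $N\in\mathcal W^2_c$, the same formula shows that $\mathcal L_T\in L^2$, which gives (iii).

In (ii), part (i) shows that $A(D)$ is non-decreasing. Since $D$ has an integrable supremum, it is a submartingale.

In (iv), $H_T\in L^2$ and $\mathbb E\int_0^T(M_T(X)-M_t(X))\,dH_t=0$. Hence
$$
\mathbb EH_T^2=2\,\mathbb E\int_0^T(H_T-H_t)\,dH_t\le2\,\mathbb E\big[(2X^*+R_T)H_T\big],
$$
and the Cauchy–Schwarz inequality gives the claim. ∎

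**Lemma 3.6.** *Let $\sigma$ be a stopping time such that, almost surely, no loop has cost zero at any time in $[\sigma,T]$. Then two local solutions on $[\sigma,T]$ have the same $Y$, the same $Z$ and the same increments of $K$ there.*

*Proof.* Let $D^{i,j}=Y^{i,j}-Y'^{i,j}$ be the difference of the two solutions. Fix $(t,\omega)$, and let $(i,j)$ maximise $D^{i,j}$.

Suppose that $Y^{i,j}=Y^{k,j}-\hat g^{i,k}$ for some $k\ne i$. The lower constraint on $Y'$ gives $D^{k,j}\ge D^{i,j}$, so $(k,j)$ is also a maximiser.

Suppose that $Y'^{i,j}=Y'^{i,\ell}+\check g^{j,\ell}$ for some $\ell\neq j$. The upper constraint on $Y$ gives $D^{i,\ell}\ge D^{i,j}$. So $(i,\ell)$ is a maximiser, and $Y^{i,j}=Y^{i,\ell}+\check g^{j,\ell}$.

If every maximiser allowed one of these two moves, we could follow them around a loop. Adding the equalities for $Y$ would show that this loop has cost zero. Some maximiser therefore satisfies $Y^{i,j}>L^{i,j}(Y)$ and $Y'^{i,j}<U^{i,j}(Y')$. On the set where $(i,j)$ is such a maximiser,
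$$dA(D^{i,j})=dK^{i,j,-}+dK'^{i,j,+}\ge0.$$
Lemma 3.5(ii) gives $Y\le Y'$, and by symmetry $Y=Y'$. Uniqueness of the semimartingale decomposition gives the remaining claims. ∎

### 3.2 Proof of Theorem 3.2

Think of player 2 as chasing player 1. The process $Y^{i,j}$ will be the current distance from $j$ to $i$. This distance exceeds $c$ by the same small amount on all arcs, apart from a dip which moves around the closed geodesic $(i_q)$. Write $e_q=(i_q,i_{q+1})$, and write matrix entries as $c(i,k)$ when convenient.

Fix smooth functions $\lambda,\chi:[0,1]\to[0,1]$ as follows. The function $\lambda$ is non-decreasing, equals $0$ on $[0,\frac13]$ and equals $1$ on $[\frac23,1]$. The function $\chi$ equals $1$ on $[\frac13,\frac23]$ and vanishes near $0$ and $1$. The construction has four parameters,
$$
u\in\mathbb R,\qquad 0<\eta\le\eta_0,\qquad 0\le\rho\le\eta/2,\qquad 0\le\kappa\le1,\qquad\text{with }\kappa=1\text{ if }\rho>0,\tag{3.3}
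$$
where $\eta_0$ is chosen below.

For $u\in[q,q+1]$, define a matrix $\nu_u$ with zero diagonal by
$$
\nu_u(e_{q-1})=\lambda(u-q),\qquad\nu_u(e_q)=1-\lambda(u-q),\qquad\nu_u=1\text{ on all other arcs}.
$$
Set
$$
\delta=c+\rho\,\nu_u,\qquad y^{i,j}=\delta(j,i).\tag{3.4}
$$
For $\alpha\in\{\eta,\sqrt2\,\eta\}$ put
$$
\beta=\kappa\,\chi(u-q)\big(\alpha-\rho\,\nu_u(e_q)\big)\in[0,\alpha],\qquad p=\tfrac\beta2\big(\mathbf 1_{\{i_q\}}-\mathbf 1_{\{i_{q+1}\}}\big),
$$
and define a matrix $G_\alpha$ with zero diagonal by
$$
G_\alpha(i,k)=c(i,k)+\alpha+p(k)-p(i),\qquad i\ne k.\tag{3.5}
$$
Let $\hat g$ be the restriction of $G_\eta$ to $\Gamma^1$, and $\check g$ the restriction of $G_{\sqrt2\eta}$ to $\Gamma^2$. An irrational ratio is also used to exclude free loops in [5, Section 2]. The definitions agree at integer $u$, and $y,\hat g,\check g$ are smooth in the parameters and periodic in $u$.

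**Lemma 3.7.** *For all sufficiently small $\eta_0$, the following hold under (3.3).*

*(i) $\hat g$ and $\check g$ lie between $c$ and $c+3\eta$. Their defects are positive, the loop costs are non-zero, and both depend on the parameters only through $\eta$.*

*(ii) $L(y)\le y\le U(y)$.*

*(iii) If $\partial_uy^{i,j}>0$ then $y^{i,j}=L^{i,j}(y)$. If $\partial_uy^{i,j}<0$ then $y^{i,j}=U^{i,j}(y)$.*

*(iv) $\sum_{i,j}|\partial_uy^{i,j}|=2\rho\,\lambda'(u-q)$ for $u\in[q,q+1]$.*

*Proof of (i).* The bounds follow from $|p(k)-p(i)|\le\beta\le\alpha$. The function $p$ cancels in each defect. So the defect of $(i,k,k')$ for $G_\alpha$ is its defect for $c$ plus $\alpha$, or plus $2\alpha$ if $k'=i$.

In a loop, each player's switches form a closed walk, so $p$ cancels again. If the players make $n_1$ and $n_2$ switches, the loop costs
$$\Sigma+(\sqrt2\,n_2-n_1)\eta,\qquad 2\le n_1+n_2\le m,$$
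where $\Sigma$ is its cost when both players pay $c$. The second term is non-zero and has modulus less than $2m\eta_0$. There are finitely many loops, so it suffices to take $2m\eta_0$ below every non-zero value of $|\Sigma|$.

*Proof of (ii).* A matrix which vanishes on the diagonal and on one arc, and equals $1$ elsewhere, satisfies the triangle inequality. The matrix $\nu_u$ is a convex combination of two such matrices. Hence $\delta$ satisfies the triangle inequality.

We claim that
$$
G_\alpha\ge\delta,\qquad\text{and}\qquad G_\alpha(e_q)=\delta(e_q)\ \text{ if }\kappa\chi(u-q)=1.\tag{3.6}
$$
On $e_q$ we have
$$G_\alpha(e_q)-\delta(e_q)=\big(1-\kappa\chi(u-q)\big)\big(\alpha-\rho\nu_u(e_q)\big)\ge0.$$
On any other arc $p(k)-p(i)\ge-\beta/2$, so $G_\alpha\ge c+\alpha/2\ge c+\rho\ge\delta$. This proves (3.6). Consequently,
$$
\begin{aligned}
y^{k,j}-y^{i,j}&=\delta(j,k)-\delta(j,i)\le\delta(i,k)\le\hat g^{i,k},\\
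y^{i,j}-y^{i,\ell}&=\delta(j,i)-\delta(\ell,i)\le\delta(j,\ell)\le\check g^{j,\ell}.
\end{aligned}
$$

*Proof of (iii) and (iv).* Only two entries of $y$ vary for $u\in[q,q+1]$. They are
$$y^{i_q,i_{q-1}}=\delta(e_{q-1})\qquad\text{and}\qquad y^{i_{q+1},i_q}=\delta(e_q),$$
with derivatives $\rho\lambda'(u-q)$ and $-\rho\lambda'(u-q)$ respectively. This gives (iv).

If these derivatives are non-zero, then $\kappa\chi(u-q)=1$. By (3.6), both players then pay exactly $\delta(e_q)$ on $e_q$. Since $(i_q)$ is a closed geodesic and $\nu_u(e_{q-1})+\nu_u(e_q)=1=\nu_u(i_{q-1},i_{q+1})$,
$$\delta(i_{q-1},i_{q+1})=\delta(e_{q-1})+\delta(e_q).$$
Using also $y^{i_{q+1},i_{q+1}}=0$, we obtain
$$
y^{i_q,i_{q-1}}=y^{i_{q+1},i_{q-1}}-\hat g^{i_q,i_{q+1}},\qquad y^{i_{q+1},i_q}=y^{i_{q+1},i_{q+1}}+\check g^{i_q,i_{q+1}}.
$$
Together with (ii), this proves (iii). ∎

*Proof of Theorem 3.2.* Take $\eta_0\le\varepsilon/3$ as in Lemma 3.7. Let $a_n\in(0,\eta_0]$ and $N_n\ge1$, for $n\in\mathbb Z$, be numbers to be chosen.

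Fix a smooth $\phi:\mathbb R\to[0,1]$ which equals $1$ on $[-\frac18,\frac18]$ and has support in $(-\frac14,\frac14)$. Fix also a smooth $\psi\ge0$ with compact support, equal to $1$ on $[-\frac14,\frac14]$, such that $\sum_n\psi(x-n)=1$. Put $\eta(x)=\sum_na_n\psi(x-n)$, and for $|x-n|\le\frac12$ put
$$
u=N_n(T-t),\qquad\kappa=\phi(x-n),\qquad\rho=\tfrac12a_n\,\phi(2(x-n)).\tag{3.7}
$$
These parameters satisfy (3.3). Substituting them in (3.4) and (3.5) gives functions $v(t,x)=y$, $\hat g(t,x)$ and $\check g(t,x)$.

For $\frac14\le|x-n|\le\frac12$ we have $\kappa=\rho=0$, so nothing depends on $u$ there. The three functions are therefore smooth on $[0,T]\times\mathbb R$. They and their $x$-derivatives of each order are bounded, whatever the $N_n$.

Write $W=B^1$. Evaluate the costs at $(t,W_t)$, and set
$$f_t=-\tfrac12\partial_{xx}v(t,W_t),\qquad h=v(T,W_T).$$
Assumption 1 holds by Lemma 3.7(i) and (ii). Define
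$$
Y_t=v(t,W_t),\qquad Z_t=\big(\partial_xv(t,W_t),0,\dots,0\big),\qquad K_t=-\int_0^t\partial_tv(s,W_s)\,ds.
$$
Itô's formula gives (1.1)(i), and Lemma 3.7(ii) gives (1.1)(ii). Since $-\partial_tv=N_n\partial_uy$ for $|x-n|\le\frac12$, Lemma 3.7(iii) gives (1.1)(iii). Thus $(Y,Z,K)$ is a local solution with $Y$ and $Z$ bounded. By Lemma 3.6 there is no other.

The events
$$\Omega_n=\big\{|W_t-n|\le\tfrac1{16}\text{ for all }t\in[T/2,T]\big\}$$
are disjoint and have positive probability. On $\Omega_n$, during $[T/2,T]$, we have $2\rho=a_n$ while $u$ runs through $[0,N_nT/2]$. Lemma 3.7(iv) gives
$$
\operatorname{Var}K\ge a_n\lfloor N_nT/2\rfloor\quad\text{on }\Omega_n.\tag{3.8}
$$

Now take $a_n=\eta_0$ for all $n$. Then $\eta$ is constant, and so are the defects and loop costs. Choose $N_n$ so large that $\mathbb P(\Omega_n)\,\Phi(\eta_0\lfloor N_nT/2\rfloor)\ge1$. Summing over $n$ gives $\mathbb E\,\Phi(\operatorname{Var}K)=\infty$. ∎

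In this example each path of $K$ has finite variation. That too is lost if the strict conditions of Assumption 1 are allowed to fail at a single instant.

**Proposition 3.8.** *Let $m_1,m_2\ge3$. There are bounded data which satisfy the conditions of Assumption 1 at all times except one random time with a continuous distribution, and for which (1.1) has no local solution. In particular, the conditions hold almost surely at each fixed time.*

*Proof.* Take $c=c_\star$. Let $\tau$ be $\mathcal F_{T/4}$-measurable and uniform on $(T/2,3T/4)$. In (3.4) and (3.5) use
$$
\eta_t=\eta_0\min\{1,4|t-\tau|/T\},\qquad\rho_t=\eta_t/2,\qquad\kappa=1,
$$
with $u_t=0$ for $t\le\tau$ and $u_t=1/(t-\tau)$ for $t>\tau$. These processes are deterministic up to time $T/4$, hence adapted. The costs are continuous at $\tau$ because they lie between $c$ and $c+3\eta_t$.

Let $y_t$ be the resulting array (3.4), and set $f^{i,j}_t=-\dot\rho_t\,\nu_{u_t}(j,i)$ and $h=y_T$. By Lemma 3.7, the conditions of Assumption 1 hold for $t\ne\tau$.

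Since $\dot u_t<0$ after $\tau$, the same lemma shows that
$$Y_t=y_t,\qquad Z_t=0,\qquad dK_t=-\dot u_t\,\partial_uy\,dt$$
is a local solution on $[\tau+s,T]$ for each $s\in(0,T/4)$. By Lemma 3.6, any local solution on $[0,T]$ agrees with it on $(\tau,T]$. For large $q$, the period during which $u_t\in[q,q+1]$ contributes at least $4\eta_0/(T(q+1))$ to $\operatorname{Var}K$. Hence $\operatorname{Var}K=\infty$ a.s., a contradiction. ∎

### 3.3 Proof of Theorem 3.3

The hypotheses of Theorem 3.3 are in force throughout this subsection. Define the penalty
$$
\pi^{i,j}_t(y)=\big(y^{i,j}-U^{i,j}_t(y)\big)^+=\max_{\ell\in\Gamma^2}\big(y^{i,j}-y^{i,\ell}-\check g^{j,\ell}_t\big).
$$
It is a non-decreasing function of the differences $y^{i,j}-y^{i,\ell}$, and this function is the same for every $i$.

The *penalised system of level $n\ge0$* asks for $Y\in\mathcal S^2_c$, $Z\in\mathcal H^2$ and a non-decreasing $P\in\mathcal S^2_c$ with $P_0=0$ such that
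$$
\begin{gathered}
dY^{i,j}=-f^{i,j}dt-dP^{i,j}+dQ^{i,j}+Z^{i,j}dB,\qquad Q^{i,j}_t=n\int_0^t\pi^{i,j}_s(Y_s)\,ds,\\
Y_T=h,\qquad Y\ge L(Y),\qquad\big(Y^{i,j}-L^{i,j}(Y)\big)dP^{i,j}=0.
\end{gathered}\tag{3.9}
$$

An array $X$ of semimartingales in $\mathcal S^2_c$ is a *subsolution* of level $n$ if
$$dA(X^{i,j})\ge\big(n\pi^{i,j}(X)-f^{i,j}\big)dt\quad\text{on }\{X^{i,j}>L^{i,j}(X)\}.$$
It is a *supersolution* if $X\ge L(X)$ and the opposite inequality holds everywhere.

**Lemma 3.9.** *Let $X$ be a subsolution and $X'$ a supersolution of the same level on $[a,b]$. If $X_b\le X'_b$, then $X\le X'$ on $[a,b]$.*

*Proof.* Fix $(t,\omega)$ and let $(i,j)$ maximise $X^{i,j}-X'^{i,j}$. If $X^{i,j}\le X^{k,j}-\hat g^{i,k}$ for some $k\ne i$, then $(k,j)$ is also a maximiser, because $X'\ge L(X')$. Repeating this move never leads back to an earlier index, since every cycle of player 1 has positive total cost by consistency. So some maximiser has $X^{i,j}>L^{i,j}(X)$.

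At any maximiser, $X^{i,j}-X^{i,\ell}\ge X'^{i,j}-X'^{i,\ell}$ for all $\ell$, and hence $\pi^{i,j}(X)\ge\pi^{i,j}(X')$. Thus $dA(X^{i,j}-X'^{i,j})\ge0$ on the set where $(i,j)$ is a maximiser with $X^{i,j}>L^{i,j}(X)$. Apply Lemma 3.5(ii). ∎

**Lemma 3.10.** *For each $n$, system (3.9) has a solution $(Y^n,Z^n,P^n)$. Moreover $Y^{n+1}\le Y^n$ and $|Y^n_t|\le\mathbb E[\xi\mid\mathcal F_t]$.*

*Proof.* At level $0$ the system consists of $m_2$ single-agent systems. We use the following case of [1, Theorem 3.2]. A single-agent system has a solution in the stated spaces if its drivers are given processes in $\mathcal H^2$, its costs are continuous and non-negative with every cycle of positive cost, and its terminal values are in $L^2$ and satisfy the constraint.

Let $Y$ and $Y'$ be level $0$ solutions for drivers $\varphi$ and $\varphi'$. Adding $\mathbb E[\int_t^T|\varphi-\varphi'|\,ds\mid\mathcal F_t]$ to every component of $Y'$ gives a supersolution for $\varphi$. By Lemma 3.9 and symmetry,
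$$|Y_t-Y'_t|\le\mathbb E\Big[\int_t^T|\varphi_s-\varphi'_s|\,ds\Bigm|\mathcal F_t\Big].$$

For $X\in\mathcal H^2$, let $\Psi(X)$ be the level $0$ solution with driver $f-n\pi(X)$. Since $\pi(0)=0$ and $\pi$ is $2$-Lipschitz, $\Psi$ is well defined and
$$\mathbb E|\Psi(X)_t-\Psi(X')_t|^2\le4n^2T\int_t^T\mathbb E|X_s-X'_s|^2ds.$$
Some iterate of $\Psi$ is therefore a contraction of $\mathcal H^2$. Its fixed point solves (3.9).

Finally, $Y^{n+1}$ is a subsolution of level $n$. Let $\Xi_t=\mathbb E[|h|+\int_t^T|f_s|ds\mid\mathcal F_t]$. The array with all entries $\Xi$ is a supersolution, and the array with all entries $-\Xi$ is a subsolution. Lemma 3.9 gives both inequalities. ∎

The next lemma is the only place where $w$ is used. It shows that the reflection along an arc $(i,k)$ is controlled by the data and by the reflection along those arcs $(k,k')$ for which $(i,k,k')$ is critical.

**Lemma 3.11.** *The quantities $\|P^n_T\|_2$, $\|Q^n_T\|_2$ and $\|Z^n\|_{\mathcal H^2}$ are bounded by the right-hand side of (3.2), uniformly in $n$.*

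*Proof.* We omit $n$ and put $\mathcal N=\|\xi\|_2+\max\|w^{i,k}\|_{\mathcal W}$. By Lemma 3.10 and Doob's inequality, $\|Y^*\|_2\le2\|\xi\|_2$.

For each arc $(i,k)$ define
$$
S^{i,k}_j=\{Y^{k,j}-Y^{i,j}=\hat g^{i,k}\},\qquad\Lambda^{i,k}_t=\sum_j\int_0^t\mathbf 1_{S^{i,k}_j}\,dP^{i,j}.
$$
The measure $dP^{i,j}$ is carried by $\bigcup_{k\ne i}S^{i,k}_j$. Hence $P^{i,j}_T\le\sum_{k\ne i}\Lambda^{i,k}_T$.

Fix an arc $(i,k)$ and set
$$D^j=Y^{k,j}-Y^{i,j},\qquad X=w^{i,k}\vee\max_jD^j.$$
Then $X\in\mathcal W^2_c$ and $X\le\hat g^{i,k}$.

On $\{X=D^j\}$ we have $Y^{k,j}-Y^{k,\ell}\ge Y^{i,j}-Y^{i,\ell}$ for all $\ell$, so $dQ^{k,j}\ge dQ^{i,j}$. Lemma 3.5(i) now gives
$$
dA(X)\ge-2|f|\,dt+dP^{i,j}-dP^{k,j}\quad\text{on }\{X=D^j\}.\tag{3.10}
$$
To control the last term, note that for $k'\ne k$,
$$
D^j+\hat g^{k,k'}=Y^{k',j}-Y^{i,j}\le\hat g^{i,k'}\quad\text{on }S^{k,k'}_j.\tag{3.11}
$$
If $(i,k,k')$ is not critical, it follows that $S^{k,k'}_j$ a.s. does not meet $\{D^j>w^{i,k}\}$. Define
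$$
R_t=2\int_0^t|f_s|\,ds+\int_0^t|dA(w^{i,k})|+\sum_{k':\,(i,k,k')\text{ critical}}\Lambda^{k,k'}_t.
$$
Then (3.10) gives $dA(X)\ge-dR$ on each set $\{X=D^j>w^{i,k}\}$. The same inequality holds on $\{X=w^{i,k}\}$ by Lemma 3.5(i). Therefore $H=A(X)+R$ is non-decreasing.

On $S^{i,k}_j$ we have $X=D^j=\hat g^{i,k}$. By (3.11) and the strict positivity of the defects, this set meets no $S^{k,k'}_j$. So $dP^{k,j}$ vanishes on it, and (3.10) gives $dH\ge dP^{i,j}$ there. Hence $\Lambda^{i,k}_T\le m_2H_T$, and Lemma 3.5(iv) yields
$$
\|\Lambda^{i,k}_T\|_2\le C\mathcal N+2m_2\sum_{k':\,(i,k,k')\text{ critical}}\|\Lambda^{k,k'}_T\|_2.\tag{3.12}
$$

Draw an arrow from $(i,k)$ to $(k,k')$ whenever $(i,k,k')$ is critical. A directed cycle of arrows would be a circuit with all its triples critical, so there is none. Starting from the arcs with no outgoing arrow, induction in (3.12) bounds every $\|\Lambda^{i,k}_T\|_2$ by $C\mathcal N$. This bounds $P$.

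Lemma 3.5(iv), applied to $Y^{i,j}$ with $R=\int_0^\cdot|f|\,ds+P^{i,j}$, now bounds $Q^{i,j}$. Equation (3.9) and the Itô isometry then bound $Z$. ∎

Let $Y$ denote the decreasing limit of the $Y^n$.

**Lemma 3.12.** *We have $\|(Y^n-Y)^*\|_2\to0$ and $L(Y)\le Y\le U(Y)$.*

*Proof.* Call a time $b$ *good* if $Y_b\le U_b(Y_b)$ a.s. The time $T$ is good. By Lemma 3.11, $\mathbb E\int_0^T\pi^{i,j}_t(Y^n_t)\,dt\to0$, so Fatou's lemma shows that almost every time is good.

Fix $a<b$ with $b$ good. Let $\Delta_{a,b}$ be the largest oscillation on $[a,b]$ of any of the cost processes. Give the arc $(i,k)$ the length $\min_{[a,b]}\hat g^{i,k}$, and let $\hat\gamma^{i,k}$ be the resulting shortest path distance, with $\hat\gamma^{i,i}=0$.

The matrix $\hat\gamma$ is $\mathcal F_b$-measurable and satisfies the triangle inequality. A shortest path needs fewer than $m$ arcs, and $\hat g_b$ satisfies the triangle inequality. Therefore
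$$\hat g^{i,k}_b-m\Delta_{a,b}\le\hat\gamma^{i,k}\le\hat g^{i,k}_t,\qquad t\in[a,b].$$
Define $\check\gamma$ from $\check g$ in the same way, and put
$$
\overline\zeta^{i,j}=\max_{k\in\Gamma^1}\big(Y^{n,k,j}_b-\hat\gamma^{i,k}\big),\qquad\underline\zeta^{i,j}=\min_{\ell\in\Gamma^2}\big(Y^{i,\ell}_b+\check\gamma^{j,\ell}\big).
$$
Since $Y^n_b\ge L_b(Y^n_b)$ and $b$ is good,
$$Y_b-m\Delta_{a,b}\le\underline\zeta\le Y_b\le Y^n_b\le\overline\zeta\le Y^n_b+m\Delta_{a,b}.$$

For every $t\in[a,b]$, the triangle inequalities for $\hat\gamma$ and $\check\gamma$ give
$$\overline\zeta^{i,j}\ge\overline\zeta^{k,j}-\hat g^{i,k}_t,\qquad\underline\zeta^{i,j}\le\underline\zeta^{i,\ell}+\check g^{j,\ell}_t.$$
These inequalities are preserved by conditioning on $\mathcal F_t$. Hence
$$
\overline X_t=\mathbb E\Big[\overline\zeta+\int_t^b|f_s|ds\Bigm|\mathcal F_t\Big],\qquad\underline X_t=\mathbb E\Big[\underline\zeta-\int_t^b|f_s|ds\Bigm|\mathcal F_t\Big]
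$$
satisfy $\overline X\ge L(\overline X)$ and $\pi(\underline X)=0$. They are therefore a supersolution and a subsolution of every level on $[a,b]$. Lemma 3.9 gives $\underline X\le Y\le Y^n\le\overline X$ there.

Apply this to each interval of a partition $0=t_0<\dots<t_J=T$ with $t_1,\dots,t_J$ good. Doob's inequality gives
$$
\|(Y^n-Y)^*\|_2\le2\Big\|\max_{q\ge1}|Y^n_{t_q}-Y_{t_q}|\Big\|_2+4\Big\|\max_{q\ge1}\Big(m\Delta_{t_{q-1},t_q}+\int_{t_{q-1}}^{t_q}|f_s|ds\Big)\Big\|_2.
$$
By dominated convergence, the first term tends to zero as $n\to\infty$, and the second tends to zero with the mesh. This proves the convergence, and so $Y\in\mathcal S^2_c$.

The lower constraint passes to the limit. The upper constraint holds at the good times, and hence at all times by continuity. ∎

*Proof of Theorem 3.3.* Put $K^n=P^n-Q^n$. Itô's formula for the square of $Y^{n,i,j}-Y^{n',i,j}$ gives
$$
\|Z^{n,i,j}-Z^{n',i,j}\|^2_{\mathcal H^2}\le2\,\|(Y^n-Y^{n'})^*\|_2\,\big\|\operatorname{Var}K^n+\operatorname{Var}K^{n'}\big\|_2.
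$$
By Lemmas 3.11 and 3.12, $Z^n$ converges in $\mathcal H^2$ to some $Z$. By (3.9), $K^n$ then converges in $\mathcal S^2_c$ to some $K$, and (1.1)(i) and (ii) hold.

Pass to a subsequence along which $Y^n$ and $K^n$ converge uniformly a.s. Lower semicontinuity of the variation, Fatou's lemma and Lemma 3.11 give (3.2).

Fix such a path. On a compact interval where $Y^{i,j}>L^{i,j}(Y)$, the function $P^{n,i,j}$ is constant for large $n$, so $K^{i,j}$ is non-increasing. On a compact interval where $Y^{i,j}<U^{i,j}(Y)$, the function $Q^{n,i,j}$ is constant for large $n$, so $K^{i,j}$ is non-decreasing. This is (1.1)(iii). Uniqueness follows from Lemma 3.6. ∎

### 3.4 Proof of Theorem 3.1

*Proof of (i).* Let $\varepsilon=\theta(c)/3$, suppose that $(\hat g-c)^*\le\varepsilon$, and take $w^{i,k}=(c^{i,k}-\varepsilon)^+$. By (3.1), a critical triple satisfies
$$(c^{i,k}-\varepsilon)+(c^{k,k'}-\varepsilon)<c^{i,k'}+\varepsilon.$$
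Its defect for $c$ is therefore less than $\theta(c)$. By Definition 2, no circuit consists only of such triples. Theorem 3.3 gives $r(c)\ge\theta(c)/3$.

For the upper bound we use Hoffman's theorem [11]. It states that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant, depending only on the system, times the largest violation at that point.

Take a circuit attaining $\theta(c)$. The cost matrices for which it is a closed geodesic form such a solution set, which contains the zero matrix. The largest violation at $c$ is $\theta(c)$. The system depends only on the set of triples in the circuit, so only finitely many systems occur for given $m_1$. Hence there is a cost matrix $c'$ with a closed geodesic and $|c-c'|\le C\theta(c)$.

Apply Theorem 3.2 to $c'$, with $m_2=m_1$ and arbitrarily small $\varepsilon$. This gives $r(c)\le|c-c'|\le C\theta(c)$.

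Finally, let $c$ equal $1$ on all arcs, so that $\theta(c)=1$. In the last step we may take $c'=\frac23c_\star$, which is at distance $\frac13$ from $c$. Thus $r(c)=\frac13$.

*Proof of (ii) and (iii).* Solvability follows from Theorem 3.3 and Remark 3.4(a) and (b), after exchanging the players if necessary. If $m_1,m_2\ge3$, Theorem 3.2 with $c=c_\star$ gives data without a solution whose costs all lie in $[1,2+\varepsilon]$, for any $\varepsilon>0$. ∎

### 3.5 Time regularity in the diffusion framework

The existence theorem of [4], as stated in [2, Section 3.2], requires one player's costs to be $C^{1,2}$ with derivatives of polynomial growth. The costs in Theorem 3.2 meet this requirement except for the growth of their time derivatives, so that growth condition cannot be omitted. Nor can it be replaced by uniform Hölder continuity in time.

Let $\varpi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with $\varpi(0)=0$. Let $\mathcal D_\varpi$ be the class of data which satisfy Assumption 1, have the form in Theorem 3.2(i), and whose cost functions $g$ all satisfy
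$$|g(t,x)-g(t',x)|\le\varpi(|t-t'|).$$

**Theorem 3.13.** *Let $m_1,m_2\ge3$. System (1.1) has a solution for all data in $\mathcal D_\varpi$ if and only if $\sup_{s>0}\varpi(s)/s<\infty$.*

*Proof.* If the supremum is finite, then $\partial_t\hat g$ is bounded. Itô's formula shows that $\hat g(t,B^1_t)\in\mathcal W^2_c$, and Remark 3.4(c) applies.

Otherwise concavity gives $N\varpi(1/N)\to\infty$ as $N\to\infty$. Use the construction (3.7) with $c=c_\star$. The costs depend on $t$ only on the strips $|x-n|\le\frac14$. On the $n$th strip each of them has the form
$$\text{constant}+a_nF\big(x-n,N_n(T-t)\big),$$
where $F$ is smooth, periodic in its second variable and independent of $n$. So there is a constant $C_0$ such that, on that strip,
$$|g(t,x)-g(t',x)|\le C_0\,a_n\min\{1,N_n|t-t'|\}.$$

Put $a_n=\min\{\eta_0,\varpi(1/N_n)/C_0\}$. Concavity and monotonicity give $\varpi(1/N)\min\{1,Ns\}\le\varpi(s)$, so the data belong to $\mathcal D_\varpi$.

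Since $a_nN_n\to\infty$ as $N_n\to\infty$, each $N_n$ can be chosen so that $\mathbb P(\Omega_n)\,a_n\lfloor N_nT/2\rfloor\ge1$. By (3.8), the unique local solution has $\mathbb E\operatorname{Var}K=\infty$. Hence there is no solution. ∎
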